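# Leader Selection under Directed Switching Topologies: An $O(J\ln m+\alpha T)$ Optimality Bound for a Given Settling Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $N$ identical linear agents with identity input matrix, whose interaction graph switches among $m\ge2$ digraphs under topology-dependent dwell times (TDDT). Chen, He, Tang and Zhang selected leaders for this model through a sufficient tracking condition and a data-dependent submodularity ratio. First, we give a condition that is necessary and sufficient for tracking with scalar leader gains. Second, suppose that some $k$ leaders with scalar gains reduce the largest tracking error fourfold in time $T$ under every admissible signal. We give a randomized algorithm that always returns $O(J\ln m+\alpha T)\,k$ leaders achieving tracking. Here $J$ bounds the number of dwell intervals met in time $T$, and $\alpha\ge0$ is the growth rate of an uncoupled agent. The factor has no further dependence on $N$ or on the graphs. For fixed $J$, the expected running time is polynomial in $N$, $m$ and $T$. Third, we show that for fixed $J\ge5$ and $\eta>0$ the factor $(1-\eta)(J-3)\ln m$ is NP-hard to attain, even with arbitrary matrix gains.

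**Index Terms**—Leader selection, multi-agent networks, switching topologies, approximation algorithms, random walks.

## I. INTRODUCTION

In a leader-follower network, a few agents receive a reference signal and the others learn it from their neighbors. When the agents are unstable, reachability from the leaders is not enough, because information must spread faster than errors grow. The number of leaders needed then depends on the graphs, the agent dynamics and the timing of the switches.

The closest approximation guarantees for such problems grow with the size of the network. Clark, Alomair, Bushnell and Poovendran [4] expressed a convergence error of single integrators through random walks and proved that it is supermodular. They obtained a greedy factor $O(\ln N)$, and also treated time-varying graphs in expectation and online. For a fixed undirected graph, the relevant quantity is the smallest grounded Laplacian eigenvalue. It has been approached by submodular methods [5], and maximizing it is NP-hard [6]. For the related spectral radius problem, Saha et al. [7] obtained a factor $O(\ln N)$ with a slightly relaxed threshold.

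For high-order agents with TDDT, Chen, He, Tang and Zhang [1] derived a sufficient tracking condition from the discretized Lyapunov functions of [8]. Their selection metric is a distance to controllable subspaces. Its submodularity ratio is bounded by a sparse eigenvalue of a Gram matrix, and the resulting estimate refers to the optimum of a surrogate problem. As they point out, the metric treats the topologies separately and is therefore conservative. The journal version [2] and the impulsive extension [3] also combine a dwell-time criterion with submodularity techniques. For given leader links and undirected follower graphs, Chen, Liu and Huang [9] recently proved that tracking over jointly connected graphs tolerates a limited amount of instability.

This paper keeps the model of [1] and measures the selected set against actual closed-loop performance. The contributions are as follows.

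- Theorem 1 characterizes the leader sets that achieve tracking with scalar gains. The criterion is built from exactly supermodular functions, and it allows every mode to be unstable.
- Theorem 3, the main result, gives the factor $O(J\ln m+\alpha T)$ relative to the smallest set that meets this criterion with a fixed margin at time $T$. Its main ingredient is a rounding theorem (Theorem 2). That theorem handles all agents and all switching sequences without a union bound over either.
- Theorem 4 shows that, unless NP = ZPP, the term $J\ln m$ has the optimal order and the running time cannot be made polynomial in $J$.

Competing leader sets that use general matrix gains are covered in two regimes only: gains tending to infinity with uniform performance (Theorem 1), and weak instability with bounded overshoot (Corollary 1).

Several ideas are borrowed. The random-walk representation and its supermodularity come from [4]. The covering inequalities are of Wolsey's type [10], and the reweighting loop follows Brönnimann and Goodrich [11]. Removing a logarithm by sampling in stages is in the spirit of Varadarajan's work on geometric covers [12]. The last reduction adapts an encoding of Tsitsiklis and Blondel [13].

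Section II fixes notation and Section III states the problem. Section IV develops the method and its limits. Section V compares it with [1] on an explicit family, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

The set of agents is $\Omega=\{1,\dots,N\}$. For $B\subseteq\Omega$ and $z\in\mathbb R^N$, write $B^c=\Omega\setminus B$ and $z(B)=\sum_{v\in B}z_v$. For a stacked vector $\xi=(\xi_i)$, put $\|\xi\|=\max_i\|\xi_i\|_2$. If $\Psi$ is entrywise nonnegative, testing on vectors $\mathbf 1\otimes v$ shows that the induced norm satisfies
$$\|\Psi\otimes E\|=\|\Psi\|_\infty\|E\|_2. \tag{1}$$
Running times count arithmetic operations on reals, with the matrix exponential as a polynomial-cost primitive.

### B. Algebraic Graph Theory

There are $m\ge2$ simple digraphs on $\Omega$, with Laplacians $L_1,\dots,L_m$. For $i\ne j$, the entry $[L_p]_{ij}$ is $-1$ if $i$ receives information from $j$ in topology $p$, and is $0$ otherwise. In the first case we call $j$ a neighbor of $i$. The rows of $L_p$ sum to zero.

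Let $\Delta\in[1,N]$ bound all diagonal entries. Let $L_p^S$ be $L_p$ with the rows and columns in $S$ removed. Since $\Delta I-L_p^S$ is nonnegative,
$$e^{-sL_p^S}\ge e^{-s\Delta}I\quad\text{entrywise, for }s\ge0. \tag{2}$$

The *walk in topology $p$* is the Markov chain with generator $-L_p$. It jumps to each neighbor at rate one. We write $\mathbb E_i^p$ for expectation when it starts at $i$.

### C. Submodularity

A nonincreasing set function $q$ is *supermodular* if $q(S)-q(S\cup\{v\})$ is nonincreasing in $S$ for every $v$. In that case,
$$\sum_{v\in S'}\big(q(S)-q(S\cup\{v\})\big)\ge q(S)-q(S\cup S') \tag{3}$$
for all $S,S'$. In the terminology of [1], the submodularity ratio is at least one.

## III. PROBLEM DESCRIPTION

### A. Dynamics

Let $S$ be the leader set and $D$ its diagonal indicator matrix. Let $\xi_i\in\mathbb R^n$ be the difference between the state of agent $i$ and a reference solving $\dot x^*=Ax^*$. The error system of [1] is
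$$\dot\xi=\big(I_N\otimes A-L_{\sigma(t)}\otimes I_n-D\otimes K_{\sigma(t)}\big)\xi. \tag{4}$$
The gains are *scalar* if $K_p=\kappa_pI_n$ with $\kappa_p\in\mathbb R$. Let $\alpha$ be the largest real part of an eigenvalue of $A$. We assume $\alpha\ge0$, since otherwise no leader is needed.

The dwell-time bounds satisfy $0<\tau_p^{\min}\le\tau_p^{\max}$, where $\tau_p^{\max}=\infty$ is allowed. A *window* is a word $\omega=(p_1,t_1)\cdots(p_r,t_r)$ such that

- $p_l\ne p_{l+1}$ for $l<r$;
- $0<t_l\le\tau_{p_l}^{\max}$ for all $l$;
- $t_l\ge\tau_{p_l}^{\min}$ for $1<l<r$.

It has $r$ *pieces* and length $|\omega|=\sum_lt_l$. A signal $\sigma$ is *admissible* if its restriction to every bounded interval is a window. Windows are closed under restriction and reversal, and each window is the beginning of an admissible signal. A window of length $T$ has at most
$$J=\big\lceil T/\min_p\tau_p^{\min}\big\rceil+1$$
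pieces.

### B. Minimal Leader Selection for Tracking

The set $S$ *achieves tracking* with given gains if there are $C\ge1$ and $\delta>0$ such that
$$\|\xi(t)\|\le Ce^{-\delta t}\|\xi(0)\| \tag{5}$$
for all admissible signals, all initial errors and all $t\ge0$. By linearity, this is equivalent to global uniform asymptotic stability. The problem is to find such a set of small cardinality, together with its gains.

## IV. THE LEADER SELECTION METHOD

We first reduce tracking to the avoidance probabilities of a random walk. We then round fractional leader weights while controlling these probabilities, and use the rounding in a selection algorithm. The last subsection gives lower bounds.

### A. The Exact Condition for Tracking

Given a window $\omega$, start a walk at $i$ and run it in topology $p_1$ for time $t_1$, then in $p_2$ for time $t_2$, and so on. Let $\mathcal R$ be the set of agents visited, including $i$. Define
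$$q_{\omega,i}(S)=\Pr(\mathcal R\cap S=\varnothing),\qquad \rho_T(S)=e^{\alpha T}\sup_{|\omega|=T}\max_iq_{\omega,i}(S).$$
For $i\notin S$, the number $q_{\omega,i}(S)$ is the $i$th row sum of
$$\Phi^S=e^{-t_1L_{p_1}^S}\cdots e^{-t_rL_{p_r}^S}.$$
This is the transition matrix of $\dot y=-L_\sigma^Sy$ along the reversed window. Thus the walk reads the switching signal backwards.

**Theorem 1.** *For $S\subseteq\Omega$, the following are equivalent.*

(a) *$\rho_T(S)<1$ for some $T>0$.*

(b) *$S$ achieves tracking with $K_p=\kappa I_n$ for all large $\kappa$, with $C,\delta$ independent of $\kappa$.*

(c) *$S$ achieves tracking with some scalar gains.*

(d) *Inequality (5) holds, with fixed $C,\delta$, along a sequence of invertible matrix gains with $\max_p\|K_p^{-1}\|_2\to0$.*

(e) *The follower errors satisfy (5) when the leader errors are held at zero.*

*Moreover, if some scalar gains give $\|\xi(T)\|\le\mu\|\xi(0)\|$ for all admissible signals and initial errors, then $\rho_T(S)\le\mu$.*

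*Proof.* With scalar gains, the transition matrix of (4) is $\Psi(t)\otimes e^{At}$. Here $\Psi\ge0$ is the transition matrix of $\dot y=-(L_\sigma+\kappa_\sigma D)y$. The off-diagonal coefficients of this system are nonnegative, so the follower block of $\Psi$ dominates $\Phi^S$. By (1) and $\|e^{At}\|_2\ge e^{\alpha t}$,
$$e^{\alpha t}\|\Phi^S\|_\infty\le\|\Phi^S\otimes e^{At}\|\le\|\Psi(t)\otimes e^{At}\|.$$
The middle matrix is the transition matrix in (e). This proves (c)⇒(e)⇒(a) and the last assertion. Clearly (b) implies (c) and (d).

To prove (a)⇒(b), let $\rho_T(S)\le\rho<1$ and choose $s>0$ with $e^{\alpha s}\rho<1$. By the Feynman–Kac formula, the row sums of $\Psi$ are expectations of $e^{-\kappa\Theta}$, where $\Theta$ is the time the walk spends in $S$. Consider a window of length $T+s$. If the walk meets $S$ by time $T$, then $\Theta$ stochastically dominates the minimum of $s$ and an exponential variable of rate $\Delta$. Hence
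$$\|\Psi(T+s)\|_\infty\le\rho e^{-\alpha T}+e^{-\kappa s}+\Delta/\kappa.$$
Since $e^{-\kappa s}\le1/(\kappa s)$, every
$$\kappa\ge\frac{2e^{\alpha(T+s)}(\Delta+1/s)}{1-e^{\alpha s}\rho} \tag{6}$$
gives $e^{\alpha(T+s)}\|\Psi(T+s)\|_\infty\le(1+e^{\alpha s}\rho)/2<1$. On shorter windows $\|\Psi\|_\infty\le1$. Also $\|e^{At}\|_2=O(e^{\alpha't})$ for every $\alpha'>\alpha$. Multiplying over consecutive windows proves (b).

To prove (d)⇒(e), fix a signal, a time $t$ and an initial error that vanishes on $S$. The solutions are uniformly bounded along the sequence of gains. Integrate the equation of a leader $i$ over any subinterval of $[0,t]$ on which $\sigma=p$. This shows that $K_p\int\xi_i$ is uniformly bounded. There are finitely many pieces, so $\int_0^s\xi_i\to0$ uniformly in $s\le t$.

In the variation-of-constants formula for the followers, $\xi_i$ is integrated against a piecewise smooth kernel that does not depend on the gains. Integration by parts shows that this term tends to zero. The follower errors therefore converge to the solution in (e), which inherits (5). ∎

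A weaker converse holds for all matrix gains.

**Proposition 1.** *Suppose that some matrix gains give $\|\xi(t)\|\le M\|\xi(0)\|$ on $[0,T]$ and $\|\xi(T)\|\le\frac12\|\xi(0)\|$, for all admissible signals and initial errors. Then*
$$\rho_T(S)\le e^{\alpha T}\Big(1-\frac1{2M+2}\Big).$$

*Proof.* Take a nonzero complex row vector $c$ with $cA=\lambda c$ and $\operatorname{Re}\lambda=\alpha$. Scale it so that $|cv|\le1$ for all real unit vectors $v$, with $cv_0=1$ for one of them. Start from $\xi_i(0)=v_0$ for all $i$, and put $y_i=e^{-\lambda t}c\,\xi_i$. Then $y_i(0)=1$, $|y_i|\le M$ on $[0,T]$, and $|y_i(T)|\le\frac12$.

Followers satisfy $\dot y_i=-(L_\sigma y)_i$. Let $X$ be the walk along the reversed signal. Then $y_{X_s}(T-s)$, stopped when $X$ meets $S$, is a bounded martingale. If $q$ is the probability of avoiding $S$, optional stopping gives $\frac12\ge q-M(1-q)$. Rearranging proves the claim. ∎

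**Remark 1.** When $\alpha=0$, as for chains of integrators and for oscillators, condition (a) is therefore necessary for tracking with any gains.

### B. A Metric for Leader Selection

The metric is the family of functions $q_{\omega,i}$. As observed in [4], such functions are supermodular, because
$$q_{\omega,i}(S)-q_{\omega,i}(S\cup\{v\})=\Pr(v\in\mathcal R,\ \mathcal R\cap S=\varnothing).$$
When $q_{\omega,i}(S)>0$, the normalized marginal gain is
$$\pi_v=1-\frac{q_{\omega,i}(S\cup\{v\})}{q_{\omega,i}(S)}=\Pr(v\in\mathcal R\mid\mathcal R\cap S=\varnothing). \tag{7}$$

Fix $\varepsilon\in(0,\frac12]$ and put $h=\varepsilon/(J\Delta)$. Let $\mathcal W$ consist of the windows with at most $J$ pieces and length at least $T$ in which each duration $t_l$ is at most $T+h$ and is either a multiple of $h$ or equal to $\tau_{p_l}^{\max}$. Then
$$|\mathcal W|\le J\big(m(J\Delta T/\varepsilon+2)\big)^J. \tag{8}$$

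**Lemma 1.** *Let $\bar q(S)$ be the maximum of $q_{\omega,i}(S)$ over $\omega\in\mathcal W$ and $i\in\Omega$. Then*
$$\bar q(S)\le e^{-\alpha T}\rho_T(S)\le e^\varepsilon\bar q(S).$$

*Proof.* Cutting a window off at time $T$ can only increase the avoidance probability. This gives the first inequality.

For the second, take a window of length $T$. Round each duration up to a multiple of $h$, but not beyond $\tau_{p_l}^{\max}$. The result lies in $\mathcal W$. By (2), each original factor of $\Phi^S$ is entrywise at most $e^{\Delta h}$ times the new factor. There are at most $J$ factors. ∎

The standard greedy bound for these constraints contains the logarithm of their number, $N|\mathcal W|$. The following procedure avoids this loss.

Give the agents weights $z_v\ge0$. For a walk run forever in one topology, let $W_S$ be the total weight of the *distinct* agents visited strictly before the first visit to $S$. If $S$ is never visited, all visited agents count. Put
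$$\Lambda=\ln(m/\varepsilon^2)+9,\qquad b=\Lambda-\ln2,\qquad\theta=\Lambda/\varepsilon,$$
$$u_p^S(i)=\mathbb E_i^p\exp\big(\min\{W_S,\theta\}\big).$$
The quantity $u_p^S(i)$ lies in $[1,e^\theta]$ and is nonincreasing in $S$. A *$\lambda$-sample of $B$* contains each $v\in B$ independently with probability $\min\{1,\lambda z_v\}$. Let $\lambda_0=1+\varepsilon$, and let $\lambda_j=1+2^{j+2}$ for $j\ge1$.

> **Algorithm 1** (rounding the weights $z$)
>
> Set $S=\varnothing$ and declare all pairs $(p,i)$ active. For $j=0,1,\dots,\lceil\log_4N\rceil$:
>
> 1. Let $B_j$ be the set of agents that occur in an active pair.
> 2. Add a $\lambda_j$-sample $Z_j$ of $B_j$ to $S$.
> 3. For each active pair, estimate $\ln u_p^S(i)$ to within $2^{-j}$ by simulation. Deactivate the pair if the estimate is at most $b-4\cdot2^{-j}$.
>
> Return $S$.

**Theorem 2.** *For fixed $\varepsilon$, Algorithm 1 runs in time polynomial in $N$ and $m$. With probability at least $\varepsilon/4$, its output has both of the following properties.*

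(i) *$|S|\le(1+3\varepsilon)z(\Omega)$.*

(ii) *For every window $\omega$ with at most $J$ pieces and every $i$ with $q_{\omega,i}(S)>0$, the marginal gains (7) satisfy*
$$(1-\varepsilon)\sum_vz_v\pi_v\le J\Lambda+\ln\frac1{q_{\omega,i}(S)}. \tag{9}$$

The proof uses two estimates for a single stage.

**Lemma 2.** *Let $Z$ be a $\lambda$-sample of $B$ with $\lambda>1$, and put $Y=u_p^{Z\cup B^c}(i)$. Then $\mathbb E(Y-1)\le1/(\lambda-1)$. If $\beta\ge1$ and $u_p^S(v)\le\beta$ for all $v\notin B$, then $u_p^{S\cup Z}(i)\le\beta Y$.*

*Proof.* Fix a trajectory, and list in order the distinct agents it visits before leaving $B$. For $s\ge0$, the event $W_{Z\cup B^c}>s$ requires the shortest initial segment of weight greater than $s$ to miss $Z$. This has probability at most $e^{-\lambda s}$. Averaging over trajectories gives
$$\mathbb EY\le1+\int_0^\infty e^se^{-\lambda s}\,ds=1+\frac1{\lambda-1}.$$

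For the second claim, stop the walk when it first enters $Z\cup B^c$. If this never happens, or happens in $Z$, then $W_{S\cup Z}\le W_{Z\cup B^c}$. Otherwise the walk is at some $v\notin B$, and $W_{S\cup Z}\le W_{Z\cup B^c}+W_S'$, where $W_S'$ refers to the walk restarted at $v$. The function $\min\{\cdot,\theta\}$ is subadditive, so the strong Markov property gives the claim. ∎

*Proof of Theorem 2.*

*Step 1: the estimates.* The variable $W_S$ depends only on the order in which agents are discovered. Given the current agent and the set already seen, one linear system gives the law of the next new agent, including the probability that there is none. Hence $W_S$ can be sampled exactly in polynomial time.

Both $u_p^S(i)$ and its empirical mean are at least one. An additive error of $2^{-j}$ therefore changes the logarithm by at most $2^{-j}$. By Hoeffding's inequality, $O(Ne^{2\theta}\ln(Nm/\varepsilon))$ samples per estimate make all estimates accurate, except with probability $\varepsilon/18$. For fixed $\varepsilon$, the number $e^{2\theta}$ is polynomial in $m$.

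We analyze the process in which any inaccurate estimate is replaced by the true value. It agrees with Algorithm 1 except with probability $\varepsilon/18$.

*Step 2: active pairs die out.* A pair that is active after stage $0$ has $u_p^S(i)>e^{b-5}$. By Lemma 2 with $B=\Omega$ and Markov's inequality, this has probability at most
$$(1+1/\varepsilon)e^{5-b}\le\frac{3e^{-4}\varepsilon}{m}<\frac{\varepsilon}{18m}.$$

At the start of stage $j\ge1$, every inactive pair $(p,v)$ satisfies
$$\ln u_p^S(v)\le b-3\cdot2^{-(j-1)}=b-6\cdot2^{-j},$$
and this bound is positive. A pair $(p,i)$ that is still active after stage $j$ has $\ln u_p^{S\cup Z_j}(i)>b-5\cdot2^{-j}$. By Lemma 2 with $B=B_j$, this forces $\ln Y>2^{-j}$, and hence $Y-1>2^{-j}$. Since $Y\ge1$, the conditional probability of this event, given the past, is at most $2^j/(\lambda_j-1)=1/4$.

Thus a given pair is active after stage $j$ with probability at most $4^{-j}\varepsilon/(18m)$.

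*Step 3: size and success probability.* For $j\ge1$, Step 2 gives $\Pr(v\in B_j)\le4^{1-j}\varepsilon/18$. Since $\sum_{j\ge1}4^{1-j}\lambda_j=52/3<18$, we obtain
$$\mathbb E|S|\le(1+2\varepsilon)z(\Omega).$$
By Markov's inequality, (i) holds with probability at least $\varepsilon/(1+3\varepsilon)\ge2\varepsilon/5$. Some pair survives the last stage with probability at most $\varepsilon/18$. Therefore, with probability at least $2\varepsilon/5-\varepsilon/9\ge\varepsilon/4$, Algorithm 1 satisfies (i) and
$$u_p^S(i)\le e^b\quad\text{for all }p,i. \tag{10}$$
It remains to deduce (ii) from (10).

*Step 4: removing the truncation.* Let $U=\max_{p,i}\mathbb E_i^pe^{(1-\varepsilon)W_S}$. It is finite because $W_S\le z(\Omega)$. By (10), the event $W_S<\theta$ contributes at most $e^b$ to each expectation, and $\Pr(W_S\ge\theta)\le e^{b-\theta}$.

On the event $W_S\ge\theta$, restart the walk at the agent that brings the accumulated weight to $\theta$ or more. The agents seen earlier weigh less than $\theta$. Hence
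$$U\le e^b+e^{b-\theta}e^{(1-\varepsilon)\theta}U=e^b+U/2,$$
so $U\le e^\Lambda$.

*Step 5: switching.* Suppose that the walk avoids $S$ during one piece of a window. The agents it visits in that piece weigh at most the variable $W_S$ of the same walk, started at the beginning of the piece and continued forever in that topology. Applying the Markov property at the switching times gives
$$\mathbb E\big[e^{(1-\varepsilon)z(\mathcal R)};\ \mathcal R\cap S=\varnothing\big]\le U^J\le e^{J\Lambda}.$$
Divide by $q_{\omega,i}(S)$ and apply Jensen's inequality to the conditional law. By (7), the conditional mean of $z(\mathcal R)$ is $\sum_vz_v\pi_v$. This proves (9). ∎

### C. The Leader Selection Algorithm

Fix $0<\mu<\nu<1$ and $\varepsilon\in(0,\frac12]$ with $e^\varepsilon\nu<1$. Define
$$k_{T,\mu}=\min\{|S|:\rho_T(S)\le\mu\},\qquad g=1-\frac\mu\nu,\qquad R=\frac{J\Lambda+\alpha T+\ln(1/\nu)}{1-\varepsilon}.$$
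Since $\rho_T(\varnothing)\ge1$ and $\rho_T(\Omega)=0$, we have $1\le k_{T,\mu}\le N$.

> **Algorithm 2** (leader selection)
>
> For $k=1,2,\dots,N$, set $w_v=1$ for all $v$. Repeat the following steps until more than $8k\ln N/(g\varepsilon^2)$ updates have been made for this $k$.
>
> 1. Put $z=(1+\varepsilon)(Rk/g)\,w/w(\Omega)$ and draw $S$ by Algorithm 1.
> 2. If $|S|>(1+3\varepsilon)z(\Omega)$, go back to step 1.
> 3. If $\bar q(S)\le\nu e^{-\alpha T}$, return $S$.
> 4. Choose $\omega\in\mathcal W$ and $i$ with $q_{\omega,i}(S)>\nu e^{-\alpha T}$, and compute (7).
> 5. If $\sum_vz_v\pi_v\le R$, update $w_v\leftarrow(1+\varepsilon\pi_v)w_v$ for all $v$.

**Theorem 3.** *For any digraphs, any TDDT and any $T>0$, Algorithm 2 returns a set $S$ almost surely. Every returned set satisfies $\rho_T(S)\le e^\varepsilon\nu$, achieves tracking with the scalar gain (6) for $\rho=e^\varepsilon\nu$, and has size*
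$$|S|\le\frac{1+13\varepsilon}{1-\mu/\nu}\Big[J\Big(\ln\frac m{\varepsilon^2}+9\Big)+\alpha T+\ln\frac1\nu\Big]\,k_{T,\mu}. \tag{11}$$
*For fixed $\mu,\nu,\varepsilon$, the expected running time is a polynomial in $N,m,J$ times the right-hand side of (8).*

*Proof.* The bound on $\rho_T(S)$ follows from step 3 and Lemma 1. Tracking then follows from Theorem 1.

A draw with properties (i) and (ii) of Theorem 2 passes step 2. If it is not returned, then (9) and the choice in step 4 give $\sum_vz_v\pi_v\le R$. Hence each draw leads to a return or an update with probability at least $\varepsilon/4$.

Now let $k=k_{T,\mu}$, and let $S^*$ attain this minimum. Consider any update. Lemma 1 gives $q_{\omega,i}(S\cup S^*)\le\mu e^{-\alpha T}$, so (3) yields
$$\sum_{v\in S^*}\pi_v\ge g.$$
For $\pi\in[0,1]$ we have $\ln(1+\varepsilon\pi)\ge\pi\ln(1+\varepsilon)$. The update therefore raises $\sum_{v\in S^*}\ln w_v$ by at least $g\ln(1+\varepsilon)$.

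On the other hand, the test in step 5 gives
$$\sum_vw_v\pi_v\le\frac{g\,w(\Omega)}{(1+\varepsilon)k}.$$
So $\ln w(\Omega)$ rises by at most $\varepsilon g/((1+\varepsilon)k)$. After $t$ updates,
$$\frac{tg}k\ln(1+\varepsilon)\le\frac1k\sum_{v\in S^*}\ln w_v\le\ln w(\Omega)\le\ln N+\frac{tg}k\cdot\frac\varepsilon{1+\varepsilon}.$$
Since
$$\ln(1+\varepsilon)-\frac\varepsilon{1+\varepsilon}=\int_0^\varepsilon\frac{s\,ds}{(1+s)^2}\ge\frac{\varepsilon^2}8,$$
we get $t\le8k\ln N/(g\varepsilon^2)$. Thus the algorithm never passes the value $k=k_{T,\mu}$, and it returns almost surely.

By step 2, the output has at most $(1+3\varepsilon)(1+\varepsilon)Rk_{T,\mu}/g$ elements. For $\varepsilon\le\frac12$ we have $(1+3\varepsilon)(1+\varepsilon)\le(1+13\varepsilon)(1-\varepsilon)$, which gives (11).

The expected number of draws is $O(N^2\ln(2N)/(g\varepsilon^3))$. Each draw needs one run of Algorithm 1, one pass through $\mathcal W$, and $N$ further matrix products for (7). ∎

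**Corollary 1.** *Suppose that some $k$ leaders and some gains give $\|\xi(T)\|\le\frac14\|\xi(0)\|$ for all admissible signals and initial errors. With suitable parameters, Algorithm 2 returns $O(J\ln m+\alpha T)\,k$ leaders that achieve tracking in each of the following cases.*

(i) *The gains are scalar. The implied constant is then absolute.*

(ii) *The gains are arbitrary matrices, $\|\xi(t)\|\le M\|\xi(0)\|$ on $[0,T]$, and $\alpha T\le1/(4M+4)$. The parameters and the implied constant then depend only on $M$.*

*Proof.* In case (i), Theorem 1 gives $k_{T,1/4}\le k$. Take $\mu=\frac14$ and $\nu=\varepsilon=\frac12$.

In case (ii), Proposition 1 gives $k_{T,\mu}\le k$ for $\mu=e^{-1/(4M+4)}$. Take $\nu=\sqrt\mu$ and $\varepsilon=1/(16M+16)$. ∎

**Remark 2.** Let $S^*$ be a smallest set that achieves tracking with scalar gains, and let $C,\delta$ be its constants in (5). Case (i) applies with $k=|S^*|$ for every $T\ge\ln(4C)/\delta$. The comparison is then with the true scalar-gain optimum. This settling time can be long, but the next result shows that the dependence on $J$ is unavoidable.

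### D. Tightness of the Optimality Bound

**Theorem 4.** *Fix $n\ge1$ and rationals $\mu,\eta\in(0,1)$ and $\zeta>0$. Consider instances with $A=\alpha I_n$, with $\alpha T=\zeta$, and with all dwell times equal to one polynomially bounded integer.*

(a) *For each fixed $J\ge5$, it is NP-hard to distinguish, given $k$, between the following cases:*

- *$k_{T,\mu}\le k$;*
- *no set of at most $(1-\eta)(J-3)k\ln m$ leaders achieves tracking, whatever the matrix gains.*

(b) *If $J$ is part of the input and $m,J,T\le N^\eta$, it is NP-hard to distinguish between the following cases:*

- *$k_{T,\mu}=1$;*
- *no set of fewer than $N^{1-\eta}$ leaders achieves tracking, whatever the matrix gains.*

The proof is given in the Appendix.

**Remark 3.** Assume NP ≠ ZPP. Fix $J\ge5$ and $\alpha T>0$, and let $m\to\infty$. Take $\nu$ near $1$ and $\varepsilon$ near $0$ in (11). Together with (a), this shows that the best coefficient of $\ln m$ attainable in expected polynomial time lies between $J-3$ and $J/(1-\mu)$. By (b) with $\eta=\frac13$, the guarantee (11) cannot be attained in time polynomial in $N,m,T$ and $J$ together.

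## V. EXAMPLES

### A. Case Statement

Take a root $o$ with no neighbors, and two groups $V_1,V_2$ of $(N-1)/2$ agents each. In topology $p\in\{1,2\}$, every agent of $V_p$ has the single neighbor $o$, and the other group has no neighbors. Let $n=1$ and $A=\alpha$, and let both dwell times equal $1$.

In a window of length $2j$, each group is connected to $o$ for time $j$. Hence
$$\rho_{2j}(\{o\})=e^{(2\alpha-1)j},$$
and one leader suffices whenever $\alpha<\frac12$. For $\alpha=\frac14$ we have $\rho_6(\{o\})<\frac14$. With $T=6$ and $\mu=\frac14$, Algorithm 2 therefore returns a number of leaders that is bounded independently of $N$.

### B. Conservativeness Analysis

For these dwell times, Theorem 1 of [1] requires parameters $l_p,\eta_p,\mu_p$ and matrices $P_{p,i}\succ0$. Writing $\mathcal A_p$ for the matrix of (4), its conditions include
$$\max\operatorname{Re}\lambda(\mathcal A_p)<\tfrac12(\eta_p-l_p),\qquad\ln\mu_p+\eta_p<0,\qquad P_{p',0}\preceq\mu_{p'}P_{p,l_p}\quad(p'\ne p),$$
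$$\mathcal A_p^\top P_{p,i}+P_{p,i}\mathcal A_p+l_p(P_{p,i+1}-P_{p,i})\prec\eta_pP_{p,i}\quad(0\le i<l_p).$$

Suppose that both groups contain a follower. Then $\alpha$ is an eigenvalue of both modes, so $y_p=(\eta_p-2\alpha)/l_p>1$. The coordinate vector of a follower in $V_1$ is an eigenvector of $\mathcal A_1$ and $\mathcal A_2$, with eigenvalues $\alpha-1$ and $\alpha$. Testing the matrix inequalities on this vector over one period gives
$$1<\mu_1\mu_2\,(1+y_1+2/l_1)^{l_1}(1+y_2)^{l_2}.$$
Moreover,
$$l_1\ln(1+y_1+2/l_1)\le l_1\ln(1+y_1)+\frac2{1+y_1}<l_1y_1+1.$$
Taking logarithms and using $\ln\mu_p<-2\alpha-l_py_p$ gives $0<1-4\alpha$.

Thus at $\alpha=\frac14$, whatever the gains and parameters, the conditions of [1] certify no set with fewer than $(N-1)/2$ leaders. The optimum is one.

## VI. CONCLUSION

We characterized tracking with scalar leader gains under directed switching with TDDT. For a given settling time $T$, we approximated the smallest leader set within $O(J\ln m+\alpha T)$, in expected polynomial time for fixed $J$. Unless NP = ZPP, the term $J\ln m$ has the optimal order and the running time cannot be polynomial in $J$. The constants in the simulation step are large and have not been optimized. It remains open whether the term $\alpha T$ can be reduced, and what can be guaranteed against finite non-scalar gains outside Corollary 1(ii).

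## APPENDIX: PROOF OF THEOREM 4

Both constructions have a root $o$ with no neighbors in any topology, and all dwell times equal an integer $\tau$. We describe each topology by the jumps of its walk.

**An instability test.** Let $V$ be a set of followers with $o\notin V$. Suppose that, in the topologies used by some periodic signal, all neighbors of agents in $V$ lie in $V\cup\{o\}$. Start with $\xi_o(0)=0$ and with a common unit error on $V$. Then $\xi_o\equiv0$ whatever the gains. For $i\in V$, the norm $\|\xi_i(t)\|_2$ equals $e^{\alpha t}$ times the probability that the reversed walk from $i$ stays in $V$. Tracking therefore fails if this probability is at least $\chi^\ell$ for arbitrarily large numbers $\ell$ of dwell intervals, where $e^{\alpha\tau}\chi>1$.

**Part (a).** Put $r=J-2\ge3$. Write $\operatorname{vc}$ for the vertex cover number of a hypergraph. For every $\eta'>0$, there are polynomial reductions from a formula $\varphi$ with the following properties.

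- By [14], one obtains an $r$-uniform hypergraph $H$ and an integer $k_1$. If $\varphi$ is satisfiable, then $\operatorname{vc}(H)\le k_1$. Otherwise $\operatorname{vc}(H)>(1-\eta')(r-1)k_1$.
- By the set cover theorem of [15], [16], one obtains a hypergraph $G$ and an integer $k_2$. If $\varphi$ is satisfiable, then $\operatorname{vc}(G)\le k_2$. Otherwise $\operatorname{vc}(G)>(1-\eta')k_2\ln|E(G)|$.

Taking disjoint copies of $H$, assume $k_1\ge1/\eta'$. The second reduction starts from a projection game and creates a block of hyperedges for each vertex on one side. Disjoint copies of the game have the same value, so we may also assume $|E(G)|^{\eta'}\ge r|E(H)|$.

*Construction.* Order each $f\in E(H)$ cyclically as $(f_j)_{j\in\mathbb Z_r}$. The topologies are the triples
$$p=(f,j,F)\in E(H)\times\mathbb Z_r\times E(G).$$
The agents are $o$, the elements of $V(H)\times V(G)$, and one terminal $d_p$ for each topology. Let $\Gamma_p$ be a path that passes through all of $\{f_j\}\times F$ and ends at $d_p$. In topology $p=(f,j,F)$:

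- the walk follows $\Gamma_p$ and stops at $d_p$;
- each terminal $d_{(f,j-1,F')}$ jumps to the first agent of $\Gamma_p$;
- every other agent except $o$ jumps to $o$.

The expected time to reach $\{o,d_p\}$ is at most $N$. Put $T=(r+1)\tau$ and $k=k_1k_2+1$. Take $\tau$ to be a sufficiently large constant multiple of $N$.

*Satisfiable case.* Let $C_1,C_2$ be minimum covers of $H,G$, and put $S=\{o\}\cup(C_1\times C_2)$. Then $|S|\le k$.

A window of length $T$ contains $r+1$ consecutive pieces of duration at least $\tau/2$. Except with probability $2(r+1)N/\tau$, the walk ends each of them at $o$ or at the terminal of that piece. If it also avoids $o$, then in the last $r$ of these pieces it traverses complete paths with a common $f$ and all $r$ values of $j$. Some $f_j$ lies in $C_1$, and every $F$ meets $C_2$, so the walk meets $S$. Hence
$$\rho_T(S)\le2e^\zeta(r+1)N/\tau\le\mu.$$

*Unsatisfiable case.* Let $|S|<\operatorname{vc}(H)\operatorname{vc}(G)$. Discard $o$, and replace each terminal in $S$ by the first agent of its path. The resulting set $S'\subseteq V(H)\times V(G)$ is no larger than $S$, and it meets every path $\Gamma_p$ that $S$ meets.

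Fewer than $\operatorname{vc}(H)$ vertices $a$ have a fiber $\{v:(a,v)\in S'\}$ that covers $G$. So some $f\in E(H)$ contains no such vertex. For each $j$, choose $F_j$ such that $\Gamma_{(f,j,F_j)}$ misses $S'$, and hence misses $S$.

Let $V$ be the union of these $r$ paths, and let the reversed signal cycle through their topologies in increasing order of $j$. From the preceding terminal, the walk completes each path in time with probability at least $\chi=1-N/\tau$. For our choice of $\tau$,
$$e^{\alpha\tau}\chi=e^{\zeta/(r+1)}(1-N/\tau)>1.$$
By the instability test, $S$ does not achieve tracking.

Finally, $\ln m\le(1+\eta')\ln|E(G)|$ and $k\le(1+\eta')k_1k_2$. Therefore
$$\operatorname{vc}(H)\operatorname{vc}(G)>\Big(\frac{1-\eta'}{1+\eta'}\Big)^2(J-3)\,k\ln m.$$
Taking $\eta'$ small proves (a).

**Part (b).** Let a CNF formula have $r\ge2$ variables and $c$ clauses. The topologies are the pairs $(j,a)$, read as "variable $j$ has value $a$". A gadget has one agent $(j,a,\gamma,\beta)$ for each topology $(j,a)$, clause $\gamma$ and bit $\beta$. Let $\operatorname{sat}(j,a,\gamma)\in\{0,1\}$ indicate whether this value satisfies $\gamma$. In topology $(j,a)$:

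- the agents $(j,a,\cdot,\cdot)$ do not jump;
- if $j>1$, each $(j-1,a',\gamma,\beta)$ jumps to $(j,a,\gamma,\beta\vee\operatorname{sat}(j,a,\gamma))$;
- if $j=1$, each $(r,a',\gamma',1)$ has the $c$ neighbors $(1,a,\gamma,\operatorname{sat}(1,a,\gamma))$;
- all other agents of the gadget jump to $o$.

Put
$$s=\lceil c(\zeta+\ln(2/\mu))\rceil,\qquad\ell=(s+1)r+2,\qquad T=\ell\tau,$$
where $\tau$ is a sufficiently large constant multiple of $\ell$. Take $Q$ copies of the gadget that share $o$, so that $N=4rcQ+1$. A polynomially large $Q$ gives $Q\ge N^{1-\eta}$ and $m,J,T\le N^\eta$.

Suppose that the formula is satisfiable, and let the reversed signal repeat a satisfying assignment. A walk that starts at an agent $(r,a,\gamma,1)$ and jumps in every interval never reaches $o$. Each jump occurs in time with probability at least $\chi=1-e^{-\tau}$, and $e^{\zeta/\ell}\chi>1$. By the instability test, every copy must contain a leader.

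Suppose that the formula is unsatisfiable. A window of length $T$ contains $\ell-1$ consecutive full pieces. Except with probability $\ell e^{-\tau}$, the walk makes every available jump in them. It can then avoid $o$ only if the index $j$ advances cyclically.

In that case, the pieces after the first contain $s$ sweeps $j=1,\dots,r$, each followed by another piece. Each sweep selects a fresh uniform clause. With probability at least $1/c$, the assignment read in that sweep violates the clause, and the next jump leads to $o$. Therefore
$$\rho_T(\{o\})\le e^\zeta\big((1-1/c)^s+\ell e^{-\tau}\big)\le\mu.$$
This proves (b). ∎
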